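# Sharp Coherence Condition and Order-Optimal Error Bounds for Weighted $r$-Norm Minus 1-Norm Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of an $s$-sparse signal $x$ from $y=Ax+z$ by constrained minimization of $\|\cdot\|_r^r-\alpha\|\cdot\|_1^r$, where $A$ has unit columns and coherence at most $\mu$. For all $0<r<1$, all $0\le\alpha\le1$ and every dimension $N$, we prove that global minimizers are stable under $\ell_2$-bounded and Dantzig selector noise whenever
$$\mu<\frac1{2s-1}.$$
No method admits a larger threshold. This improves the theorem of Huang et al., which needs a smaller coherence and $\alpha^{1/r}N^{1/2}<1$. For $s\ge2$ and $\ell_2$-bounded noise, we determine the worst-case error up to an absolute factor, simultaneously in $s,\mu,r,\alpha$. For Dantzig selector noise, our bound is within a factor 2 of the best worst-case bound for any method. Approximately sparse signals are covered under the same condition. The main tool is an exact description of the descent directions of the penalty at sparse vectors. It also gives a necessary and sufficient null space condition for uniform noiseless recovery.

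*Mathematics subject classification:* 94A12, 90C26, 65F22.

*Key words:* Compressed sensing, Sparse recovery, Mutual coherence, Null space property, Sharp condition.

## 1. Introduction

Compressed sensing seeks to reconstruct a sparse vector $x\in\mathbb R^N$ from data
$$y=Ax+z,\tag{1.1}$$
where $A\in\mathbb R^{m\times N}$ is known and $z$ is noise. We assume that the columns of $A$ satisfy
$$\|A_i\|_2=1,\qquad |\langle A_i,A_j\rangle|\le\mu\quad(i\ne j)\tag{1.2}$$
for some $\mu>0$. For $\ell_1$ minimization, Cai, Wang and Xu [1] proved that $\mu<1/(2s-1)$ guarantees stable recovery of $s$-sparse signals, and that this condition is sharp. Coherence bounds for $\ell_r$ minimization appear in [2].

Zhou and Yu [10] proposed the penalty
$$R(v)=R_\alpha(v)=\|v\|_r^r-\alpha\|v\|_1^r .$$
For $\ell_2$-bounded noise and Dantzig selector noise, it leads respectively to
$$\min_{\tilde x}R(\tilde x)\quad\text{s.t.}\quad\|y-A\tilde x\|_2\le\epsilon,\tag{1.3}$$
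$$\min_{\tilde x}R(\tilde x)\quad\text{s.t.}\quad\|A^\top(y-A\tilde x)\|_\infty\le\epsilon.\tag{1.4}$$
Throughout, $0<r<1$ and $0\le\alpha\le1$. The remaining case $r=1$, $\alpha<1$ is ordinary $\ell_1$ minimization.

Sufficient conditions for these models have been derived from the restricted isometry property (RIP) [9, 10] and from null space properties [4]. Huang et al. [5] gave a coherence analysis. They obtained stability when $s>1$, $\alpha^{1/r}N^{1/2}<1$ and $\mu<\kappa(s;r,\alpha,N)$, where
$$\kappa(s;r,\alpha,N)\le\frac1{s-1+2^{1/r-1}s^{1/r}}.\tag{1.5}$$
This allows sparsity of order at most $\mu^{-r}$, and it forces $\alpha\to0$ as $N\to\infty$. They left the optimal condition as a question for future work.

In the noiseless case, Tran and Webster [7] showed that the $\ell_1$ null space property suffices for symmetric penalties that are concave on the positive orthant and satisfy a mild strictness condition. The penalty $R$ is concave there (compare [11, Lemma 2.2]). Noiseless recovery under $\mu<1/(2s-1)$ can therefore be deduced from their theorem. That theorem gives no error bound under noise and no comparison with $\ell_r$ minimization.

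We prove that $\mu<1/(2s-1)$ is the sharp condition for stability of (1.3) and (1.4), with no relation between $\alpha$ and $N$. For $s\ge2$, we find the worst-case error of (1.3) up to an absolute factor. We also show that, in uniform noiseless recovery, the term $-\alpha\|\cdot\|_1^r$ never does harm, sometimes helps, and gains at most one unit of sparsity. The analysis in [5] bounds this term by the triangle inequality, which introduces $N$. We instead compute the infimum of $R(x+h)-R(x)$ over sparse $x$ exactly.

Section 2 states the lemmas and Section 3 the main results. Section 4 constructs extremal examples. Section 5 contains the proofs, and Section 6 concludes.

## 2. Preliminaries

Let $1\le s\le N$. We write $[k]=\{1,\dots,k\}$, $\mathbf 1_k$ for the all-ones vector of length $k$, and $v_T$ for the vector that agrees with $v$ on $T$ and vanishes elsewhere. Put
$$\rho=1-(2s-1)\mu,\qquad\theta=\frac\rho\mu,\qquad\beta=\alpha s^{r-1},\qquad\psi(u)=u^r-ru .$$
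Then $1+\mu=\mu(2s+\theta)$. If $\rho>0$, then $2s\mu<1+\mu$ and $s\mu<1$. On $[0,1]$, the function $\psi$ is increasing and concave, with $\psi(0)=0$ and $\psi(1)=1-r$. Convexity of $u^{r-1}$ gives
$$u^r\ge(2-r)u-(1-r)u^2=1+r(u-1)-(1-r)(u-1)^2\qquad(u\ge0).\tag{2.1}$$

For $h\in\mathbb R^N$, arrange the numbers $|h_i|$ in nonincreasing order. Let $a$ be the vector of the first $s$ of them and $b$ the vector of the rest. Define
$$P=\|a\|_1,\quad Q=\|b\|_1,\quad F_\alpha(h)=R_\alpha(b)-R_\alpha(a),\quad G(h)=\|b\|_r^r-\|a\|_r^r+a_s^r,$$
and
$$\mathcal E_\alpha=\{h:\ R_\alpha(x+h)\le R_\alpha(x)\text{ for some $s$-sparse }x\}.$$
By homogeneity, $\mathcal E_\alpha$ is a cone.

**Lemma 2.1.** *The function $R(v)$ is nondecreasing in each $|v_i|$, and $|R(u+v)-R(u)|\le\|v\|_r^r$.*

**Lemma 2.2.** *For every $h$,*
$$\inf_{\|x\|_0\le s}\big[R(x+h)-R(x)\big]=\min\{F_\alpha(h),G(h)\}.\tag{2.2}$$
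*Moreover, $h\in\mathcal E_\alpha$ if and only if $F_\alpha(h)\le0$ or $G(h)<0$.*

**Lemma 2.3.** *If $Q\ge P>0$, then*
$$G(h)\ge F_\alpha(h)\ge(1-r\beta)(P/s)^{r-1}(Q-P).\tag{2.3}$$
*Every $h\in\mathcal E_\alpha$ satisfies $Q\le P$. For $0\le\alpha'\le\alpha$,*
$$\mathcal E_\alpha\subseteq\mathcal E_{\alpha'}\subseteq\mathcal E_0=\{h:\|b\|_r\le\|a\|_r\}.\tag{2.4}$$

The last lemma collects standard coherence estimates; compare [1, 5].

**Lemma 2.4.** *Assume (1.2) and $\rho>0$. For all $h$ and all $T$ with $|T|\le s$,*
$$(1+\mu)\|h\|_2^2-\mu\|h\|_1^2\le\|Ah\|_2^2,\qquad\text{so}\qquad\|h\|_2^2\le\|Ah\|_2^2+\frac{\|h\|_1^2}{2s},\tag{2.5}$$
$$(1+\mu)\|h\|_\infty-\mu\|h\|_1\le\|A^\top Ah\|_\infty,\tag{2.6}$$
$$(1+\mu)\|h_T\|_1-|T|\mu\|h\|_1\le\sqrt{s(1+(s-1)\mu)}\,\|Ah\|_2\le\sqrt{3s/2}\,\|Ah\|_2.\tag{2.7}$$

## 3. Main Results

Call $\hat x$ *admissible* for (1.3) or (1.4) if it is feasible and $R(\hat x)\le R(x)$. When $x$ is feasible, every global minimizer is admissible. The upper bounds below show that the admissible set is compact, so minimizers exist even for $\alpha=1$.

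For $\mu<1/(2s-1)$, define
$$\omega=\frac{\psi(\min\{1,\sqrt\theta\})}{1-r\beta}\in(0,1],\qquad\Gamma=\frac1{\sqrt\rho}+\frac{rs}{\theta+\omega}.$$

**Theorem 3.1.** *Let $A$ satisfy (1.2) with $\mu<1/(2s-1)$. Let $x$ be $s$-sparse and $\|z\|_2\le\epsilon$. Then every $\hat x$ admissible for (1.3) satisfies*
$$\|\hat x-x\|_2\le\min\left\{\frac{2\sqrt{3(1+\mu)}}{\rho},\ 300\,\Gamma\right\}\epsilon.\tag{3.1}$$

**Theorem 3.2.** *Let $A$ satisfy (1.2) with $\mu<1/(2s-1)$. Let $x$ be $s$-sparse and $\|A^\top z\|_\infty\le\epsilon$. Then every $\hat x$ admissible for (1.4) satisfies*
$$\|\hat x-x\|_p\le\frac{2(2s)^{1/p}}{\rho}\,\epsilon,\qquad1\le p\le\infty.$$

The next theorem gives the corresponding lower bounds.

**Theorem 3.3.**

1. *For $\mu=1/(2s-1)$, some matrix satisfying (1.2) maps two distinct $s$-sparse vectors to the same data.*
2. *For $\mu<1/(2s-1)$, every reconstruction method has worst-case error at least $\epsilon/\sqrt\rho$ in the setting of Theorem 3.1, and at least $(2s)^{1/p}\epsilon/\rho$ in that of Theorem 3.2. The worst case is over $A$, $x$ and $z$.*
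3. *Let $s\ge2$ and $\mu<1/(2s-1)$. For every $r$ and $\alpha$, there are $A,x,z$ and $\epsilon>0$ as in Theorem 3.1, and a global minimizer $\hat x$ of (1.3), such that*
$$\|\hat x-x\|_2\ge\frac{\Gamma\epsilon}{1800}.$$

The same coherence condition covers signals that are not sparse.

**Theorem 3.4.** *Let $A$ satisfy (1.2) with $\mu<1/(2s-1)$. Let $x\in\mathbb R^N$ be feasible for (1.3) or (1.4), and let $\sigma=\min_{|S|=s}\|x_{S^c}\|_r$. Put $\epsilon_*=\sqrt6\,\epsilon$ for (1.3) and $\epsilon_*=2\sqrt s\,\epsilon$ for (1.4). Then every admissible $\hat x$ satisfies*
$$\|\hat x-x\|_2\le\frac{5\epsilon_*}\rho+\frac52\left(\frac4{\rho(1-r\beta)}\right)^{1/r}\frac{\sigma}{s^{1/r-1/2}}.$$

Finally, say that $R_\alpha$ *recovers order $s$* for $A$ if every $s$-sparse $x$ is the unique minimizer of $R_\alpha(\tilde x)$ subject to $A\tilde x=Ax$.

**Theorem 3.5.** *For any matrix $A$, the penalty $R_\alpha$ recovers order $s$ if and only if*
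$$F_\alpha(h)>0\quad\text{and}\quad G(h)\ge0\qquad\text{for all }h\in\ker A\setminus\{0\}.\tag{3.2}$$
*This property is preserved when $\alpha$ increases in $[0,1]$. In particular, it holds whenever $\ell_r$ minimization recovers order $s$. Conversely, it implies that $\ell_r$ minimization recovers order $s-1$.*

**Remark 3.1.** For every $r<1$, the threshold $1/(2s-1)$ is strictly larger than the right side of (1.5). The permitted sparsity grows from $O(\mu^{-r})$ to every $s<(1+1/\mu)/2$, and our constants do not involve $N$. The choice $r=1/2$, $\alpha=1$ is used in the experiments of [5] but excluded by its theorems. It is covered here.

**Remark 3.2.** The first constant in (3.1) is the $\ell_1$ constant of [1]. The proof of Theorem 3.2 is a sup-norm argument of the kind used in [6]. For these two estimates, the new ingredient is the inequality $Q\le P$ on $\mathcal E_\alpha$. The bound by $\Gamma$ needs the full description in Lemma 2.2.

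**Remark 3.3.** For $s\ge2$, the worst-case error of (1.3) lies between $\Gamma\epsilon/1800$ and $300\Gamma\epsilon$. We have not optimized these two numbers. The formula has three consequences.

- If $r\le\sqrt\rho$, then $\Gamma\le2/\sqrt\rho$. In this range (1.3) is optimal among all methods, up to an absolute factor.
- For fixed $s,r,\alpha$, we have $\Gamma\sim\rho^{-1/2}$ as $\rho\to0$, because $\omega\ge(1-r)\theta^{r/2}$ for $\theta\le1$. The first constant in (3.1) grows like $\rho^{-1}$.
- The weight $\alpha$ affects the order only when $\theta<1$. In that range, for fixed $\alpha<1$, letting $r\to1$ gives $\Gamma\to\rho^{-1/2}+s\mu/\rho\ge1/(2\rho)$. For $\alpha=1$, we have $\omega\ge\sqrt\theta/(1+\ln s)$, so $\Gamma\le(1+\sqrt s(1+\ln s))/\sqrt\rho$ uniformly in $r$.

**Remark 3.4.** For $\alpha=0$, condition (3.2) is the classical $\ell_r$ null space property [3]. By Theorem 3.5, every sufficient condition for uniform exact recovery by $\ell_r$ minimization holds unchanged for all $\alpha\in[0,1]$. This includes the RIP conditions of [8].

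## 4. Extremal Examples

### 4.1. Measurement matrix construction

For $\rho\ge0$, the $2s\times2s$ matrix
$$H=(1+\mu)I-\mu\mathbf 1_{2s}\mathbf 1_{2s}^\top$$
has eigenvalues $1+\mu$ and $\rho$. Hence $H=B_0^\top B_0$ for a matrix $B_0$ satisfying (1.2), and $H\mathbf 1_{2s}=\rho\mathbf 1_{2s}$. This familiar example will give the first two parts of Theorem 3.3. The third part needs the following construction.

**Proposition 4.1.** *Let $s\ge2$ and $0<\theta\le s$. There are a matrix $B$ satisfying (1.2), with at most $3s$ columns, and a vector $w\ge0$ such that*
$$B(\mathbf 1_s,w)=0,\qquad R(w)\le\Big(1+\frac{12(\theta+\omega)}s\Big)R(\mathbf 1_s).$$
*The first $s$ columns of $B$ have nonpositive mutual inner products.*

*Proof.* In both cases below we obtain
$$\|w\|_1=s+L,\qquad\|w\|_r^r\le s+rL+(1-r\beta)Z,\qquad 0<L\le s,\qquad L+Z\le4(\theta+\omega).\tag{4.1}$$

Suppose that $\theta>1$, and put $L=Z=\lceil\theta\rceil$. Let the columns of $B$ be the $2s+L$ unit vertices of a centered regular simplex. Their inner products equal $-1/(2s+L-1)\ge-\mu$. Take $w=\mathbf 1_{s+L}$. Then (4.1) holds because $1-r\le1-r\beta$.

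Suppose that $\theta\le1$. For $0\le q\le1-\theta$, put $v=(\mathbf 1_s,(1-q/s)\mathbf 1_s)$. The entries of $Hv$ equal $\mu(\theta+q)$ on the first block and $\mu(\theta(1-q/s)-q)$ on the second. Thus $\|Hv\|_\infty\le\mu(\theta+q)$, and $E(q)=\|B_0v\|_2$ satisfies
$$E(q)^2=\mu(2s\theta+q^2-2\theta q+\theta q^2/s)\le\mu(2s\theta+q^2).$$
Since $1/\mu=2s+\theta-1\le2s$, we have $E(0)\ge\theta$. At $q=1-\theta$ we have $1/\mu=2s\theta+(2s-1)q$, so $E(q)\le1=\theta+q$. By continuity, some $q$ gives $E:=E(q)=\theta+q\le1$. For this $q$,
$$(1-\mu)E^2\le2s\mu\theta\le(1+\mu)\theta.$$
As $\mu<1/3$, it follows that $E^2\le2\theta$.

Append the unit column $-B_0v/E$ to $B_0$. The resulting matrix $B$ satisfies (1.2), because $\|Hv\|_\infty\le\mu E$. Take $w=((1-q/s)\mathbf 1_s,E)$. Then $B(\mathbf 1_s,w)=0$, $\|w\|_1=s+\theta$, and
$$\|w\|_r^r\le s-rq+E^r=s+r\theta+\psi(E)\le s+r\theta+2\psi(\sqrt\theta).$$
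So (4.1) holds with $L=\theta$ and $Z=2\omega$.

In either case, $\alpha[(s+L)^r-s^r]\ge r\beta2^{r-1}L\ge r^2\beta L$. Therefore
$$R(w)-R(\mathbf 1_s)\le(1-r\beta)(rL+Z)\le4(1-r\beta)(\theta+\omega).$$
For $s\ge2$,
$$1-\beta\ge1-2^{r-1}\ge(1-r)/2,\tag{4.2}$$
and so $1-r\beta\le3(1-\beta)$. Since $R(\mathbf 1_s)=s(1-\beta)$, the result follows. □

The examples used for Theorem 3.3 can be made underdetermined. Take a direct sum with a wide matrix satisfying (1.2), and extend the signal and data by zeros. Setting the new coordinates to zero preserves feasibility and does not increase $R$, so minimizers extended by zeros remain minimizers.

### 4.2. Model comparison

The gain over $\ell_r$ minimization in Theorem 3.5 can be strict. Let $s\ge2$, $t=(s/(s+1))^{1/r}$ and $h=(\mathbf 1_s,t\mathbf 1_{s+1})$. Then $Q<P$ and
$$F_0(h)=0,\qquad F_\alpha(h)=\alpha(P^r-Q^r),\qquad G(h)=1 .$$
If $\ker A$ is spanned by $h$, then $\ell_r$ minimization does not recover order $s$, while $R_\alpha$ does for every $\alpha>0$.

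Such a matrix can have unit columns. Let $\xi_i\in\mathbb R^{s-1}$ and $\xi'_j\in\mathbb R^s$ be the unit vertices of centered regular simplices, and put $c=Q/(2P)$. Use the $s$ columns $(\sqrt{1-c^2}\,\xi_i,0,c)$ and the $s+1$ columns $(0,\frac{\sqrt3}2\xi_j',-\frac12)$.

## 5. Proofs

*Proof of Lemma 2.1.* For $v\ge0$ with $v_i>0$, we have $\partial_iR=r(v_i^{r-1}-\alpha\|v\|_1^{r-1})\ge0$. Continuity gives monotonicity. Consequently
$$R(u+v)\le R(|u|+|v|)\le\|u\|_r^r+\|v\|_r^r-\alpha\|u\|_1^r=R(u)+\|v\|_r^r.$$
Replacing $(u,v)$ by $(u+v,-v)$ gives the other inequality. □

*Proof of Lemma 2.2.* The case $h=0$ is trivial, so assume $a_s>0$.

*Reduction to the largest entries.* Let $x$ be supported in $S=\{i_1,\dots,i_s\}$, ordered so that $|h_{i_1}|\ge\dots\ge|h_{i_s}|$. Put $u_k=(|x_{i_k}|-|h_{i_k}|)_+$. Then $|x_{i_k}+h_{i_k}|\ge u_k$ and $|x_{i_k}|\le a_k+u_k$. Also, the $j$-th largest magnitude in $h_{S^c}$ is at least $b_j$. By Lemma 2.1,
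$$R(x+h)-R(x)\ge R((u,b))-R(a+u).$$
Conversely, for any $u\ge0$ the right side is attained. Place entries of size $a_k+u_k$ on the $s$ largest entries of $h$, with opposite signs.

*Reduction to one variable.* Put $U=\|u\|_1$ and $f(c,t)=c^r+t^r-(c+t)^r$. The right side above equals
$$\|b\|_r^r-\|a\|_r^r+\sum_kf(a_k,u_k)+\alpha[(U+P)^r-(U+Q)^r].$$
The function $f$ is nondecreasing in each variable. It is concave in $t$ and vanishes at $t=0$, so it is subadditive in $t$. Hence $\sum_kf(a_k,u_k)\ge f(a_s,U)$, with equality for $u=(0,\dots,0,U)$. It remains to study
$$\phi(U)=\|b\|_r^r-\|a\|_r^r+f(a_s,U)+\alpha[(U+P)^r-(U+Q)^r],\qquad U\ge0.$$
We have $\phi(0)=F_\alpha(h)$. Since $r<1$, we also have $\phi(U)\to G(h)$ as $U\to\infty$.

*The shape of $\phi$.* If $Q\ge P$, then $\phi$ is nondecreasing and both assertions follow. Let $Q<P$, and put $k=\chi_{[0,a_s]}-\alpha\chi_{[Q,P]}$, where $\chi$ denotes an indicator function. For $U>0$,
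$$(U+a_s)^{2-r}\phi'(U)=r(1-r)\int_0^\infty\Big(\frac{U+a_s}{U+t}\Big)^{2-r}k(t)\,dt .$$
For $t<a_s$, we have $k(t)\ge0$ and the ratio decreases in $U$. For $t>a_s$, we have $k(t)\le0$ and the ratio increases in $U$. So the integral is nonincreasing in $U$, and once $\phi'$ is negative it stays negative.

Therefore, for each $U$, either $\phi(U)\ge\phi(0)=F_\alpha(h)$, or $\phi$ is strictly decreasing on $[U,\infty)$ and $\phi(U)>G(h)$. Together with the values at $0$ and $\infty$, this proves both assertions. □

*Proof of Lemma 2.3.* Put $t=P/s$. Since $b_j\le t$, we have $\|b\|_r^r\ge t^{r-1}Q$. Concavity gives
$$\|a\|_r^r\le t^{r-1}P,\qquad\alpha(Q^r-P^r)\le r\beta t^{r-1}(Q-P).$$
For $Q\ge P$ we also have $G-F_\alpha=a_s^r+\alpha(Q^r-P^r)\ge0$. This proves (2.3).

By (2.3) and Lemma 2.2, no $h\in\mathcal E_\alpha$ has $Q>P$. When $Q\le P$, the quantity $F_\alpha(h)$ is nondecreasing in $\alpha$, while $G(h)$ does not depend on $\alpha$. This gives the inclusions in (2.4). The formula for $\mathcal E_0$ follows from $G\ge F_0$. □

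*Proof of Lemma 2.4.* Expanding $\|Ah\|_2^2$ gives the first inequality in (2.5). The second uses $\mu/(1+\mu)<1/(2s)$. Choose $e_i\in\{\pm1\}$ with $e_ih_i=|h_i|$. Then
$$e_i(A^\top Ah)_i\ge(1+\mu)|h_i|-\mu\|h\|_1,$$
which gives (2.6). For (2.7), sum over $i\in T$ and apply the Cauchy–Schwarz inequality, using $\|Ae_T\|_2^2\le s(1+(s-1)\mu)\le3s/2$. □

*Proof of Theorem 3.1.* The error $h=\hat x-x$ lies in $\mathcal E_\alpha$ and satisfies $\|Ah\|_2\le2\epsilon$. Write $\eta=\|Ah\|_2$. It suffices to prove that every nonzero $h\in\mathcal E_\alpha$ satisfies
$$\|h\|_2\le\min\{\sqrt{3(1+\mu)}/\rho,\ 150\Gamma\}\,\eta.\tag{5.1}$$
Permute the columns, change their signs and rescale $h$, so that $h_1\ge h_2\ge\dots\ge0$ and $P=s$. We may assume $N>2s$, by appending zero entries to $h$ and new orthogonal unit columns to $A$. Put $D=s-Q$. By Lemma 2.3,
$$D\ge0,\qquad b_j\le a_s\le1,\qquad\|b\|_r^r\le\|a\|_r^r\le s.$$
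Inequality (2.7) with $T=[s]$ reads
$$s\rho+s\mu D=s\mu(\theta+D)\le\sqrt{s(1+(s-1)\mu)}\,\eta.\tag{5.2}$$
In particular $s\le(1+(s-1)\mu)\eta^2/\rho^2$. Hence (2.5) gives
$$(1+\mu)\|h\|_2^2\le\eta^2+4s^2\mu\le\frac{(1+\mu)^2+8s(s-1)\mu^2}{\rho^2}\,\eta^2\le\frac{3(1+\mu)^2}{\rho^2}\,\eta^2.$$
This is the first bound in (5.1). It implies the second when $\rho\ge1/2$, because $\Gamma\ge1$.

Assume from now on that $\rho<1/2$. Then $s\mu>1/4$, and (5.2) yields
$$\theta+D\le5\sqrt s\,\eta.\tag{5.3}$$
We shall show that
$$\eta<\sqrt\theta/7\quad\Longrightarrow\quad\theta\le20r\sqrt s\,\eta\ \text{ and }\ \omega\le80r\sqrt s\,\eta.\tag{5.4}$$
Granting this, and using $s/\theta\le1/\rho$, we obtain
$$\sqrt s\le\max\Big\{7\sqrt{s/\theta},\ \frac{100rs}{\theta+\omega}\Big\}\eta\le100\Gamma\eta.$$
Then (2.5) gives $\|h\|_2\le\eta+\sqrt{2s}\le150\Gamma\eta$, as required. So suppose that $\eta<\sqrt\theta/7$.

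*Step 1: the bound on $\theta$.* For $r\ge1/2$ it follows from (5.3). Let $r<1/2$. Summing (2.1) over the entries of $b$ gives
$$\|b\|_2^2\ge s-\frac{2-r}{1-r}D\ge s-2(1+r)D.$$
Also $\|a\|_2^2\ge s$. By (2.5),
$$\begin{aligned}4s\eta^2\ge\frac{\eta^2}\mu&\ge(2s+\theta)\big(2s-2(1+r)D\big)-(2s-D)^2\\&=2s\theta-4rsD-2(1+r)\theta D-D^2\\&\ge2s\theta-4rsD-\tfrac32(\theta+D)^2.\end{aligned}$$
Now (5.3) gives $\theta\le21\eta^2+10r\sqrt s\,\eta$. Since $21\eta^2<\theta/2$, the bound follows.

*Step 2: the bound on $\omega$.* If $\theta\ge1$, then $\omega\le\theta$ and Step 1 suffices. Let $\theta<1$. By (5.3), it is enough to show $rD\ge\omega/16$. We do so in all cases but one, where we bound $\eta$ directly.

Put $\tau=h_{2s}$ and $E=\sum_{i>2s}h_i$. Let $v=h_{[2s]}$, and let $\bar v$ be the mean of $h_1,\dots,h_{2s}$. By (2.5) and $h_1\ge1\ge\tau$,
$$\|Av\|_2^2\ge\rho\|v\|_2^2+2s\mu\sum_{i\le2s}(h_i-\bar v)^2\ge s\mu\big(\theta+(1-\tau)^2\big).$$
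Since $\|Av\|_2\le\eta+E$, $s\mu>1/4$ and $\eta<\sqrt\theta/4$, we get
$$E\ge\tfrac14\max\{\sqrt\theta,\,1-\tau\}.\tag{5.5}$$
In particular $\tau>0$.

Let $\gamma=(1-\tau^r)/(1-\tau)$, with $\gamma=r$ if $\tau=1$. Then $\gamma\le\min\{1,r\tau^{r-1}\}$. For $j\le s$ we have $b_j\in[\tau,1]$, so $b_j^r\ge1-\gamma(1-b_j)$. Moreover $\sum_{j\le s}(1-b_j)=D+E$. For $j>s$ we have $b_j\le\tau_0:=\min\{\tau,E\}$. Thus
$$\|b\|_r^r\ge s-\gamma D+W,\qquad W:=E(\tau_0^{r-1}-\gamma)\ge\max\{(1-r)E\tau_0^{r-1},\ E^r-E\}.\tag{5.6}$$
By Lemma 2.2, the following three cases are exhaustive.

*Case (a): $r<1/2$.* From $\|b\|_r^r\le s$ and (5.6), we get $r\tau^{r-1}D\ge W$. Hence
$$rD\ge\tfrac12\max\{E,\ E^r\tau^{1-r}\}.$$
If $\tau<1/2$, then $E\ge1/8$ by (5.5). If $\tau\ge1/2$, then $E^r\tau^{1-r}\ge\theta^{r/2}/4\ge\omega/8$, because $\omega\le2\theta^{r/2}$. In both situations $rD\ge\omega/16$.

*Case (b): $r\ge1/2$ and $F_\alpha(h)\le0$.* Here
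$$\|b\|_r^r\le s-\alpha[s^r-(s-D)^r]\le s-r\beta D.$$
Using (5.6), (5.5) and the concavity of $\psi$,
$$(1-r\beta)D\ge W\ge\max\{(1-r)E,\ E^r-E\}\ge\tfrac12\psi(\min\{E,1\})\ge\tfrac18\psi(\sqrt\theta).$$
So $D\ge\omega/8$ and $rD\ge\omega/16$.

*Case (c): $r\ge1/2$ and $G(h)<0$.* Here $s-D\le\|b\|_r^r<s-a_s^r$, so $D>a_s$. If $a_s\ge1/2$, then $rD\ge1/4$. Otherwise, (2.7) with $T=[s-1]$ gives
$$\sqrt{3s/2}\,\eta\ge(1+\mu)(s-a_s)-2s\mu(s-1)\ge(1+\mu)(1-a_s)>\tfrac12 .$$
Then $80r\sqrt s\,\eta\ge1\ge\omega$.

This proves (5.4) and the theorem. □

*Proof of Theorem 3.2.* Let $h=\hat x-x$. Lemma 2.3 gives $\|h\|_1\le2P\le2s\|h\|_\infty$. By (2.6),
$$\rho\|h\|_\infty\le\|A^\top Ah\|_\infty\le2\epsilon.$$
The result follows from $\|h\|_p\le\|h\|_1^{1/p}\|h\|_\infty^{1-1/p}$. □

*Proof of Theorem 3.3.* For the first two parts, take $A=B_0$, $x^+=(\mathbf 1_s,0)$ and $x^-=(0,-\mathbf 1_s)$. If $\rho=0$, then $Ax^+=Ax^-$, which proves part 1.

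If $\rho>0$, put $y=A(x^++x^-)/2$. For either signal, the noise satisfies $\|z\|_2=\sqrt{2s\rho}/2$ and $\|A^\top z\|_\infty=\rho/2$. Any estimate has $\ell_p$ distance at least $(2s)^{1/p}/2$ from one of the two signals. Rescaling proves part 2.

For part 3, put $\zeta=24(\theta+\omega)/(rs)$, so that $\Gamma=\rho^{-1/2}+24/\zeta$. If $\zeta>\sqrt\rho$, then $\Gamma<25/\sqrt\rho$ and part 2 suffices. Assume $\zeta\le\sqrt\rho$. Then $\Gamma\le25/\zeta$ and
$$\zeta^2\le\mu\theta\le\theta/s\le r\zeta/24.$$
Hence $\zeta\le r/24$ and $\theta\le s$.

*The instance.* Take $B$ and $w$ from Proposition 4.1, so that $R(w)\le(1+r\zeta/2)R(\mathbf 1_s)$. Put
$$\lambda=\sqrt{1+\zeta^2/s},\qquad\nu=\frac{\zeta}{\lambda\sqrt s}.$$
Then $\lambda^{-2}+\nu^2=1$ and $\nu^2\le\mu\theta/s\le\mu$. Define $A$, with one more row than $B$, by
$$A_i=(B_i/\lambda,\ \nu)\quad(i\le s),\qquad A_i=(B_i,\ 0)\quad(i>s).$$
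The first $s$ columns of $B$ have mutual inner products in $[-\mu,0]$, so $A$ satisfies (1.2). Put
$$x^0=(\mathbf 1_s,0),\qquad x=\lambda x^0,\qquad y=(Bx^0,0),\qquad\epsilon=\nu\lambda s=\zeta\sqrt s.$$
Then $\|y-Ax\|_2=\epsilon$ and $\|y\|_2\le\sqrt s$. The vector $-(1-\zeta)(0,w)$ is mapped to $(1-\zeta)y$, so it is feasible. Every minimizer $\hat x$ therefore satisfies
$$R(\hat x)\le(1-\zeta)^rR(w)\le(1-r\zeta/2)R(\mathbf 1_s).\tag{5.7}$$

*No minimizer is close to $x$.* Suppose that $\|\hat x-x\|_2\le\sqrt s/72$. Then $\sum_{i\le s}\hat x_i\ge\frac{71}{72}\lambda s$, so the last coordinate of $A\hat x-y$ is at least $\frac{71}{72}\epsilon$.

Let $\tilde x$ be $\hat x$ with its first $s$ entries divided by $\lambda$, and put $g=\tilde x-x^0$. The other coordinates of $A\hat x-y$ form the vector $Bg$. Feasibility therefore gives
$$\eta:=\|Bg\|_2\le\epsilon/6=\zeta\sqrt s/6.$$
Put $P'=\|g_{[s]}\|_1$ and $Q'=\|g_{[s]^c}\|_1$. There are at most $3s$ columns, so $Q'\le\sqrt{2s}\cdot\sqrt s/72\le s/2$.

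Since $1+\mu-s\mu\ge\max\{s\mu,1/2\}$, inequality (2.7) for $B$ gives $P'\le Q'+\sqrt{6s}\,\eta$. Together with (2.5), this yields
$$\Lambda:=\|\tilde x\|_1-s\ge-\sqrt{6s}\,\eta,\qquad\|g\|_2^2\le\eta^2+\frac{(2Q'+\sqrt{6s}\,\eta)^2}{2s}\le7\eta^2+2Q'.$$
Apply (2.1) to each $|\tilde x_i|$, using the second form for $i\le s$ and the first form for $i>s$. We obtain
$$\|\tilde x\|_r^r\ge s+r\Lambda+(1-r)(2Q'-\|g\|_2^2)\ge s+r\Lambda-7(1-r)\eta^2.$$
Concavity gives $\alpha\|\tilde x\|_1^r\le\beta s+r\beta\Lambda$. By Lemma 2.1, (4.2) and $\zeta\le r/24$,
$$\begin{aligned}R(\hat x)\ge R(\tilde x)&\ge(1-\beta)(s+r\Lambda-14\eta^2)\\&\ge\Big(1-\frac{r\zeta}{\sqrt6}-\frac{7\zeta^2}{18}\Big)R(\mathbf 1_s)\ge(1-0.43\,r\zeta)R(\mathbf 1_s).\end{aligned}$$
This contradicts (5.7), because $R(\mathbf 1_s)>0$. Hence
$$\|\hat x-x\|_2>\frac{\sqrt s}{72}=\frac\epsilon{72\zeta}\ge\frac{\Gamma\epsilon}{1800}.\qquad\square$$

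*Proof of Theorem 3.4.* Assume $h=\hat x-x\ne0$, and let $S$ attain $\sigma$. By Lemma 2.1,
$$R(x_S+h)\le R(\hat x)+\sigma^r\le R(x)+\sigma^r\le R(x_S)+2\sigma^r.$$
Put $t=P/s$ and $K=2\sigma^r/(1-r\beta)$. Then (2.2) and (2.3) give $Q-P\le Kt^{1-r}$.

Use (2.7) for model (1.3), and (2.6) for model (1.4). In both cases,
$$(1+\mu)P-s\mu(P+Q)\le\sqrt s\,\epsilon_*.$$
Since $\mu\le1/s$, this gives $\rho t\le\epsilon_*/\sqrt s+Kt^{1-r}/s$. One of the two terms on the right is at least $\rho t/2$, so
$$t\le t_1:=\max\left\{\frac{2\epsilon_*}{\rho\sqrt s},\ \Big(\frac{2K}{s\rho}\Big)^{1/r}\right\}.$$
It follows that $\|h\|_1\le2st_1+Kt_1^{1-r}\le\frac52st_1$.

For (1.3), we have $\|Ah\|_2^2\le4\epsilon^2\le st_1^2/4$. For (1.4), we have $\|Ah\|_2^2\le2\epsilon\|h\|_1\le\frac54st_1^2$. By (2.5),
$$\|h\|_2^2\le\Big(\frac54+\frac{25}8\Big)st_1^2 .$$
So $\|h\|_2\le\frac52\sqrt s\,t_1$, which implies the claim. □

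*Proof of Theorem 3.5.* By definition, $R_\alpha$ recovers order $s$ exactly when $\ker A\cap\mathcal E_\alpha=\{0\}$. Lemma 2.2 turns this into (3.2), and (2.4) gives monotonicity in $\alpha$.

Now assume (3.2), and let $0\ne h\in\ker A$. Since $F_\alpha(h)>0$, we have $b\ne0$ and hence $a_s>0$. Then $G(h)\ge0$ gives
$$\sum_{i<s}a_i^r\le\|b\|_r^r<a_s^r+\|b\|_r^r.$$
This is the $\ell_r$ null space property of order $s-1$. □

## 6. Conclusion

For all $0<r<1$ and $0\le\alpha\le1$, weighted $\ell_r-\ell_1$ minimization is stable under $\mu<1/(2s-1)$, with constants independent of the dimension. This threshold is sharp, which answers the question raised in [5]. For $s\ge2$ and $\ell_2$-bounded noise, the worst-case error for sparse signals is $\Gamma\epsilon$ up to an absolute factor.

The results concern global minimizers and other admissible points. They do not assert that a particular algorithm finds such a point. We have not determined the exact numerical worst-case constant, or the optimal coefficient of $\sigma$ in Theorem 3.4.
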